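\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\CuPE}{\texttt{CuPE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}

\title{Cutting-Plane Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
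\maketitle

\begin{abstract}
Hybrid inverse reinforcement learning rests on a reduction of Ren et al.\ (2024): if a policy oracle keeps up with the expert on rewards chosen by a no-regret learner, then the average of its policies imitates the expert. After $T$ oracle calls at horizon $H$, the guarantee contains a remainder of order at least $H/\sqrt T$, however simple the reward class. Recent work in convex optimization can lower this to about $H/T$, but its analysis stops there. We go past both rates. For every compact, convex, symmetric reward class whose uniform entropy at scale $\alpha$ is at most $(A/\alpha)^q$ with $q<1$, we choose $T$ rewards and a weighting of the returned policies so that the imitation gap is at most the oracle's weighted shortfall plus $O_q(HA\,T^{-1/q})$. The bound has no logarithmic factor and does not depend on any dimension. It is optimal for every class whose fat-shattering dimension has order $\alpha^{-q}$, even if the oracle solves each RL problem exactly, and it fails at $q=1$. For ReLU rewards of a scalar feature, the number of RL calls falls from $\varepsilon^{-2}$ to the optimal $\varepsilon^{-1/2}$. The algorithm cuts the set of remaining rewards at a Gaussian-smoothed centroid. The main step is to show that the smoothing can be chosen so that its cost is no more than the entropy of the class.
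\end{abstract}

\section{Introduction}

Inverse reinforcement learning (IRL) alternates between two steps. It proposes a reward on which the expert outperforms the learner, and it trains a policy on that reward \cite{abbeel,syed}. The second step is the expensive one, so the cost of IRL is roughly the price of one RL call times the number of calls.

Ren, Swamy, Wu, Bagnell and Choudhury \cite{ren} lower the price of a call. They show that the trained policies only have to compete with the expert, a requirement that hybrid RL \cite{song} can meet without resets. Their main theorem states that the uniform mixture $\bar\pi$ of the $T$ policies satisfies
\begin{equation}\label{eq:ren}
J(\pi_E,r)-J(\bar\pi,r)\le \frac{\Reg_\pi(T)}{T}+\frac{\Reg_f(T)}{T}\,H .
\end{equation}
Here $\Reg_\pi$ is the oracle's regret relative to the expert and $\Reg_f$ is the regret of the reward player. The worst-case value of $\Reg_f(T)$ has order at least $\sqrt T$, even for a one-dimensional class. So \eqref{eq:ren} asks for $\varepsilon^{-2}$ calls to reach a gap of $\varepsilon H$, no matter how accurate the oracle is. This leaves the other factor in the cost open: \emph{how many expert-competitive RL calls does imitation need?}

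Two tools from convex optimization give partial answers. Classical cutting-plane methods converge geometrically, but they pay for the dimension of the reward class, which may be infinite. The max-regret method of Bullins et al.\ \cite{bullins} does not pay for dimension and improves on $T^{-1/2}$, but it does not go below $1/T$. We therefore ask a sharper question: \emph{can a cutting-plane method pay for the entropy of the reward class in place of its dimension?}

We show that it can whenever the entropy grows like $\alpha^{-q}$ with $q<1$. This is the regime in which rates faster than $1/T$ are at stake. We measure the set of remaining rewards by a Gaussian-smoothed volume, which each call reduces by a constant factor. The difficulty is that rewards come with the supremum norm and have no preferred Gaussian. Our main observation is that \textbf{\emph{the optimality conditions for the best Gaussian produce a distribution over state--action pairs, and the entropy of the class under that distribution bounds the smoothed volume.}}

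We make three contributions.

\medskip\noindent\textbf{1. We give a reduction to expert-competitive RL with remainder $O(HT^{-1/q})$.} Theorem~\ref{thm:main} applies to every compact, convex, symmetric class with uniform entropy exponent $q<1$. It weights the returned policies and makes no assumption on the dynamics, the policy class or online learnability.

\medskip\noindent\textbf{2. We prove that the rate and its range are optimal.} The rate is attained up to constants for each class with fat-shattering dimension of order $\alpha^{-q}$, even against exact RL (Corollary~\ref{cor:opt}). At $q=1$, uniform entropy gives no convergence at all (Theorem~\ref{thm:lower}).

\medskip\noindent\textbf{3. We lower the cost of hybrid IRL.} With the inner loop of \texttt{HyPE} \cite{ren}, the bound on the total number of inner iterations falls from order $\varepsilon^{-4}$ to order $\varepsilon^{-2-q}$ (Corollary~\ref{cor:hype}).

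\section{Related Work}

\noindent\textbf{Reductions from Inverse RL to RL.}
The projection method of Abbeel and Ng \cite{abbeel} and the multiplicative-weights method of Syed and Schapire \cite{syed} use order $\varepsilon^{-2}$ calls to an optimal planner. Frank--Wolfe variants converge linearly under additional geometric conditions on a finite-dimensional feature polytope \cite{zahavy}. Swamy et al.\ \cite{swamy} and Ren et al.\ \cite{ren} weaken the planner to one that competes with the expert. Later work treats misspecification \cite{espinosa} and second-order sample bounds \cite{li} while keeping a no-regret reward player. The fast rates of \cite{schlag,zhou} are statistical rates for regularized objectives, whereas we count oracle calls for the unregularized game.

\medskip\noindent\textbf{Oracle Complexity Beyond Regret.}
Srebro and Sridharan \cite{srebro} bound the oracle complexity of convex optimization from below by a fat-shattering dimension. The closest upper bound to ours is that of Bullins et al.\ \cite{bullins}, who compare the learner with the maximum of the observed affine losses and bound the resulting game by sequential fat-shattering. Mart\'inez-Rubio and Guzm\'an \cite{mrg} make this efficient for $\ell_p$ balls by combining the level method \cite{lnn} with nested convex body chasing. Both analyses stop at $1/T$. Theorem~\ref{thm:signed} below carries their approach over to IRL, and we include it only to complete the picture. Our weighted output is an accuracy certificate in the sense of Nemirovski, Onn and Rothblum \cite{nor}; see \cite{gladin} for certificates that adapt to dimension.

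\medskip\noindent\textbf{Smoothed Volumes.}
Intrinsic volumes and centroids of parallel bodies have been used as potentials and queries in contextual search \cite{pls,gollapudi}. Lemma~\ref{lem:cut} is a Gaussian version of that idea. Our potential is the Wills functional \cite{mcmullen,vitale}, which Mourtada \cite{mourtada} relates to covering numbers and local Gaussian widths in a \emph{given} Euclidean space. Reading a measure off the optimality conditions of a position is a classical device \cite{gm}. Dadush et al.\ \cite{dadush} optimize a Euclidean structure in a related way for vector balancing, with logarithmic losses. Our main technical contribution is Lemma~\ref{lem:smooth}, which selects the Euclidean structure with no loss depending on the dimension. Its proof uses Pisier's regular ellipsoids \cite{pisier}.

\section{Cutting-Plane Inverse RL}

\subsection{The Inverse RL Game and Its Oracle}

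Consider an MDP with horizon $H$ and state--action space $\X$. Write $J(\pi,f)=\E_\pi\sum_{h=1}^H f(s_h,a_h)$. The reward class $\F$ consists of measurable functions $\X\to[-1,1]$ and contains the true reward $r$. As in \cite{ren}, it is convex, compact and closed under negation; we take compactness in the supremum norm. The objective is
\[
\Gap(\pi)=\max_{f\in\F}\;\bigl(J(\pi_E,f)-J(\pi,f)\bigr)\;\ge\;J(\pi_E,r)-J(\pi,r).
\]
In round $t$, the reduction sends a reward $f_t\in\F$ to an oracle and receives a policy $\pi_t$. It then observes the linear function
\[
g_t(f)=J(\pi_E,f)-J(\pi_t,f).
\]
Exact values are also assumed in \eqref{eq:ren}; Corollary~\ref{cor:hype} replaces them by samples. The output $\pi_\lambda$ draws an index $t$ with probability $\lambda_t$ and follows $\pi_t$ for the whole episode.

\begin{definition}
The oracle's \emph{shortfall} in round $t$ is $\delta_t=g_t(f_t)$. The oracle has \emph{expert-relative regret} $\Reg_\pi(T)$ if $\sum_{t\le T}\delta_t\le\Reg_\pi(T)$ for every sequence of rewards. It has \emph{one-sided regret} $\Reg^+_\pi(T)$ if $\sum_{t\le T}\max(\delta_t,0)\le\Reg_\pi^+(T)$ for every such sequence.
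\end{definition}

The first notion is the $\mathsf{ERROr}$ property of \cite{ren}. We allow $\pi_t$ to depend on $f_t$, as it does in \texttt{HyPE}, so our upper bounds also cover oracles that see only $f_{1:t-1}$. An oracle with a per-call guarantee $\delta_t\le\delta$, where $\delta\ge0$, has one-sided regret $T\delta$.

\begin{definition}
The \emph{uniform entropy} $h_2(\alpha)$ is the logarithm of the largest number of functions in $\F$ that are pairwise at distance at least $\alpha$ in $L_2(\rho)$, maximized over finitely supported distributions $\rho$ on $\X$. We write $h_\infty(\alpha)$ for the logarithm of the number of supremum-norm balls of radius $\alpha$ needed to cover $\F$. Finally, $\fat_\alpha(\F)$ is the largest number of points $x_i$, with levels $b_i$, such that every choice between $f(x_i)\le b_i$ and $f(x_i)\ge b_i+\alpha$ is realized by some $f\in\F$.
\end{definition}

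Note that $h_2(\alpha)\le h_\infty(\alpha/3)$.

\subsection{Reweighting the Oracle's Policies}

A reward stops being a threat once some returned policy does well on it. Algorithm~\ref{alg:cupe} keeps the set $K_t$ of rewards on which \emph{every} returned policy still trails the expert, and tries to empty it. It starts from $K_0$, the convex hull of a finite symmetric subset of $\F$ that is an $\eta$-net in the supremum norm. The size of this net will not enter any bound.

\begin{algorithm}[ht]
\caption{\textbf{Cu}tting-plane \textbf{P}olicy \textbf{E}mulation (\CuPE)}\label{alg:cupe}
\begin{algorithmic}
\STATE \textbf{Input:} polytope $K_0\subseteq\F$, center rule $c$ with $c(K)\in K$, rule for the levels $\ell_t$
\FOR{$t=1,\dots,T$}
\STATE $f_t\gets c(K_{t-1})$
\STATE $\pi_t\gets\texttt{Oracle}(f_t)$
\STATE $K_t\gets\{f\in K_{t-1}: g_t(f)\ge\ell_t\}$, and leave the loop if $K_t=\emptyset$
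\ENDFOR
\STATE \textbf{Return} $\pi_\lambda$, where $\lambda$ minimizes $\max_{f\in K_0}\sum_t\lambda_t(g_t(f)-\ell_t)$ over the simplex
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cert}
If some $K_t$ is empty, then $\Gap(\pi_\lambda)\le\sum_t\lambda_t\ell_t+2H\eta$.
\end{lemma}
\begin{proof}
Emptiness gives $\max_{f\in K_0}\min_t(g_t(f)-\ell_t)<0$. By the minimax theorem, the returned weights satisfy $\sum_t\lambda_tg_t(f)\le\sum_t\lambda_t\ell_t$ on $K_0$. Each $g_t$ is $2H$-Lipschitz in the supremum norm, which extends the bound to $\F$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
For each $q\in(0,1)$ there is a constant $C_q$ with the following property. Suppose that $h_2(\alpha)\le(A/\alpha)^q$ for all $\alpha>0$. With the center rule and levels of Section~\ref{sec:center}, \CuPE{} makes at most $T$ oracle calls and satisfies the following bounds.
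\begin{enumerate}
\item[(a)] For every oracle, and with no prior knowledge of its accuracy,
\[
\Gap(\pi_\lambda)\le\sum_t\lambda_t\delta_t+C_q\,\frac{HA}{T^{1/q}} .
\]
\item[(b)] Given a one-sided regret bound $\Reg_\pi^+(T)$ and any $n\in\{1,\dots,T\}$,
\[
\Gap(\pi_\lambda)\le\frac{\Reg^+_\pi(T)}{T-n+1}+C_q\,\frac{HA}{n^{1/q}} .
\]
\end{enumerate}
\end{theorem}

Part (a) has the shape of \eqref{eq:ren}, with weights chosen in hindsight. If each call is accurate to within $\delta$, it gives $\delta+O(HT^{-1/q})$, where \eqref{eq:ren} gives $\delta+O(HT^{-1/2})$. Part (b) handles oracles that are accurate only on average. For example, $n=\lceil T/2\rceil$ gives $2\Reg_\pi^+(T)/T+O(HT^{-1/q})$. Some change to the first term of \eqref{eq:ren} is unavoidable: by Theorem~\ref{thm:lower}(c), that term cannot be paired with a remainder $o(H/T)$.

\subsection{Choosing the Next Reward}\label{sec:center}

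Identify the span of $K_0$ with $\R^D$, where we may assume $D\ge1$. Then $f(x)=\langle f,\phi(x)\rangle$ for a bounded feature map $\phi$ whose values span $\R^D$, and $K_0$ is a symmetric convex body. For a positive definite matrix $\Sigma$ and a nonempty compact set $K\subset\R^D$, let
\[
\psi_{\Sigma,K}(y)=\tfrac12\min_{f\in K}\,(y-f)^\top\Sigma^{-1}(y-f),
\qquad
W_\Sigma(K)=\frac{1}{\sqrt{\det(2\pi\Sigma)}}\int_{\R^D}e^{-\psi_{\Sigma,K}(y)}\,dy .
\]
Up to scaling, $W_\Sigma$ is the Wills functional. It equals $1$ on a single point, is monotone in $K$, and is subadditive under unions. The change of coordinates $f\mapsto\Sigma^{-1/2}f$, $\phi\mapsto\Sigma^{1/2}\phi$ turns $\Sigma$ into $I$ and preserves all of these quantities. For convex $K$, our center $c_\Sigma(K)$ is the mean of the log-concave density proportional to $e^{-\psi_{\Sigma,K}}$.

\begin{lemma}\label{lem:cut}
Let $K'\subseteq K$ be nonempty compact convex sets. Then $c_\Sigma(K)\in K$. If $u\ne0$ and $\langle f-c_\Sigma(K),u\rangle\ge2\sqrt{u^\top\Sigma u}$ for all $f\in K'$, then $W_\Sigma(K')\le e^{-1/4}\,W_\Sigma(K)$.
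\end{lemma}
\begin{proof}
Take $\Sigma=I$ and $|u|=1$. Write $\psi,\psi'$ for the functions attached to $K,K'$, and let $c=c_I(K)$. The gradient of $\psi$ at $y$ is $y$ minus its projection onto $K$. Since $\int\nabla\psi\,e^{-\psi}=0$, the point $c$ is an average of projections, so it lies in $K$.

Let $S=\{y:\langle y-c,u\rangle\le0\}$. For $y\in S$ and $f\in K'$,
\[
|y+2u-f|^2=|y-f|^2+4\langle y-f,u\rangle+4\le|y-f|^2-4 .
\]
Hence $\psi'(y)\ge\psi'(y+2u)+2$ on $S$, and $\int_Se^{-\psi'}\le e^{-2}\int e^{-\psi'}$. Outside $S$ we use $\psi'\ge\psi$. A log-concave distribution gives mass at least $1/e$ to every halfspace containing its mean \cite[Lemma 5.12]{lv}, so $\int_{S^c}e^{-\psi'}\le(1-e^{-1})\int e^{-\psi}$. Together these give $(1-e^{-2})W_I(K')\le(1-e^{-1})W_I(K)$. Finally, $1+e^{-1}>e^{1/4}$.
\end{proof}

A larger $\Sigma$ makes the initial potential smaller, but it also requires deeper cuts. Call $\Sigma$ \emph{$\sigma$-admissible} if it is positive definite and $\phi(x)^\top\Sigma\phi(x)\le\sigma^2$ for all $x\in\X$. In words, Gaussian noise with covariance $\Sigma$ perturbs the reward at each state--action pair with standard deviation at most $\sigma$. The next lemma is the core of the paper.

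\begin{lemma}\label{lem:smooth}
For each $q\in(0,1)$ there is a constant $B_q$ such that the following holds. If $h_2(\alpha)\le(A/\alpha)^q$ for all $\alpha>0$, then for every $\sigma>0$ some $\sigma$-admissible $\Sigma$ satisfies
\[
\log W_\Sigma(K_0)\le B_q\,(A/\sigma)^q .
\]
\end{lemma}

The proof is in Appendix~\ref{app:smooth}. It takes the admissible $\Sigma$ that minimizes the potential and studies the gradient of the potential there. The optimality conditions express this matrix as a second moment of the features. The entropy bound then forces its $k$th eigenvalue to decay almost like $k^{-(2/q+1)/3}$, which is summable precisely when $q<1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In part (a), set $n=T$. Let $\sigma=\eta=A(8B_q/n)^{1/q}$, take $\Sigma$ from Lemma~\ref{lem:smooth}, and use the center rule $c_\Sigma$. Then $\log W_\Sigma(K_0)\le n/8$.

We have $g_t(f)=H\langle f,u_t\rangle$, where $u_t$ is the difference of the means of $\phi$ under two distributions on $\X$. Admissibility and the triangle inequality give $\sqrt{u_t^\top\Sigma u_t}\le2\sigma$. Call round $t$ \emph{deep} if $\delta_t\le\ell_t-4H\sigma$. In a deep round, every $f\in K_t$ satisfies $\langle f-f_t,u_t\rangle\ge4\sigma$. So either $K_t$ is empty or Lemma~\ref{lem:cut} lowers $\log W_\Sigma$ by at least $1/4$. This potential never increases and is nonnegative on nonempty sets. Therefore, if no $K_t$ is empty, at most $n/2<n$ rounds are deep.

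For (a), use the levels $\ell_t=\delta_t+4H\sigma$. Every round is deep, so some $K_t$ is empty.

For (b), let $R=\Reg^+_\pi(T)$ and use the constant level $\ell_t=R/(T-n+1)+4H\sigma$. If no $K_t$ is empty, then at least $T-n+1$ rounds have $\delta_t>R/(T-n+1)$. This contradicts the one-sided regret bound.

In both cases Lemma~\ref{lem:cert} gives the claim with $C_q=6(8B_q)^{1/q}$.
\end{proof}

We now use hybrid RL as the oracle. Under the structural assumptions discussed in \cite{ren}, $M$ iterations of HyQ \cite{song} give shortfall $O(H^2/\sqrt M)$. We take that guarantee as a hypothesis.

\begin{corollary}\label{cor:hype}
Let $\F$ be as in Theorem~\ref{thm:main}, and suppose that every call satisfies $\delta_t\le\kappa_0H^2/\sqrt M$. Run the algorithm of part (a) with each $g_t$ estimated from $N$ expert trajectories and $N$ fresh rollouts of $\pi_t$. The same expert trajectories may be used in every round. For every $z>0$, with probability at least $1-e^{-z}$,
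\[
\Gap(\pi_\lambda)\le\frac{\kappa_0H^2}{\sqrt M}+O_q\!\left(\frac{HA}{T^{1/q}}+H\sqrt{\frac{A^q+z+\log(T+1)}{N}}\right).
\]
\end{corollary}

The proof is in Appendix~\ref{app:hype}. For fixed $A$, a gap of $\varepsilon H$ takes $TM=O(H^2\varepsilon^{-2-q})$ inner iterations and $\widetilde O(\varepsilon^{-2-q})$ evaluation rollouts. The \texttt{HyPE} bound of \cite{ren} asks for order $H^2\varepsilon^{-4}$ inner iterations.

\subsection{Signed Regret and Rougher Reward Classes}

With a different center rule, \CuPE{} keeps the first term of \eqref{eq:ren} exactly and handles every entropy exponent. The next theorem is a supremum-norm version of the max-regret bound of \cite{bullins}, and we do not claim its rates as new. Appendix~\ref{app:signed} gives a short proof along the lines of the chasing argument of \cite{mrg}.

\begin{theorem}\label{thm:signed}
Given an expert-relative regret bound $\Reg_\pi(T)$ and an integer $m\ge0$, there are a center rule and a level for which
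\[
\Gap(\pi_\lambda)\le\frac{\Reg_\pi(T)}{T}+H\Bigl(6\cdot2^{-m}+\frac4T\sum_{j=1}^m2^{-j}h_\infty(2^{-j})\Bigr).
\]
\end{theorem}

Suppose $h_\infty(\alpha)=O(\alpha^{-q})$. Taking $2^{-m}$ of order $T^{-1/\max(q,1)}$ gives a remainder $O(HT^{-1/q})$ for $q>1$, $O(H\log(2T)/T)$ for $q=1$, and $O(H/T)$ for $q<1$. Combined with Theorem~\ref{thm:main}(b), this yields
\[
\Gap(\pi_\lambda)\le 2\,\Reg_\pi^+(T)/T+O(HT^{-1/q})\qquad\text{for every }q\ne1 .
\]

\subsection{How Many Calls Are Necessary?}

Our lower bounds apply to every reduction that sends at most $T$ rewards from the class and outputs a mixture of the returned policies. This includes the reduction of \cite{ren}. We say that an MDP \emph{carries} $\F$ if each of its state--action pairs is either labeled by a point $x\in\X$, where reward $f$ pays $f(x)$, or is blank, where every reward pays $0$. Carrying a class does not increase its entropy.

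\begin{theorem}\label{thm:lower}
Let $H\ge2$ and $T\ge1$.
\begin{enumerate}
\item[(a)] If $\fat_\alpha(\F)\ge2T$, there are an MDP carrying $\F$ and an oracle that always returns optimal policies such that every reduction has $\Gap\ge(H-1)\alpha/2$.
\item[(b)] There are a class with $h_2(\alpha)\le A_0/\alpha$ for all $\alpha>0$, where $A_0$ is a universal constant, and an oracle with all $\delta_t\le0$, such that every reduction has $\Gap\ge H-1$.
\item[(c)] If $1\le 8R/(H-1)\le2T-1$, there are a two-dimensional linear class and an oracle with expert-relative regret $R$ such that every reduction has $\Gap\ge R/T+(H-1)/(8T)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (b) shows that Theorem~\ref{thm:main} cannot be extended to $q=1$. Part (a) gives the following characterization.

\begin{corollary}\label{cor:opt}
Suppose $\fat_\alpha(\F)=\Theta(\alpha^{-q})$ as $\alpha\to0$, with $0<q<1$, and let $H\ge2$. Over MDPs carrying $\F$ and oracles with all $\delta_t\le0$, the best worst-case gap after $T$ calls is $\Theta(HT^{-1/q})$. The same is true over oracles that return optimal policies. The constants depend only on $\F$.
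\end{corollary}
\begin{proof}
Since $\fat_\alpha=0$ for $\alpha>2$, a large enough $a$ satisfies $\fat_{a\alpha}\le\frac12\fat_\alpha$ for all $\alpha>0$. Under this condition, Rudelson and Vershynin \cite[Theorem 1.3]{rv} prove $h_2(\alpha)\le C_a\fat_{c\alpha}$, with $c>0$ universal. Thus $h_2(\alpha)=O(\alpha^{-q})$, and Theorem~\ref{thm:main}(a) gives the upper bound. For the lower bound, apply Theorem~\ref{thm:lower}(a) with $\alpha$ a small multiple of $T^{-1/q}$. An optimal oracle has $\delta_t\le0$, so both bounds hold in both settings.
\end{proof}

For these classes, then, replacing optimal RL by expert-competitive RL costs only a constant factor in the worst-case number of calls.

\section{Examples}

We compare the available guarantees on a class where they all differ. Let $x\in[0,1]$ be a scalar feature of the state--action pair, and let
\[
\F=\Bigl\{x\mapsto\int_0^1\max(x-b,0)\,d\nu(b)\;:\;|\nu|([0,1])\le1\Bigr\}.
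\]
This is the closure of a class of one-hidden-layer ReLU networks of any width with $\ell_1$-bounded output weights. Each member is a difference of two bounded, convex, $1$-Lipschitz functions, so $h_\infty(\alpha)=O(\alpha^{-1/2})$ \cite{bronshtein}. Theorem~\ref{thm:main} gives the remainder $O(HT^{-2})$.

Split $[0,1]$ into $n$ equal intervals and place a tent function of slope $\pm1$ on each. A tent has height $1/(2n)$ and uses total weight $4$. Every signed sum of the tents, divided by $4n$, lies in $\F$, so $\fat_{1/(4n^2)}(\F)\ge n$. By Theorem~\ref{thm:lower}(a), a gap of $(H-1)/(32T^2)$ is unavoidable.

One could instead approximate $\F$ by a subspace of dimension at most $T$ and run a classical cutting-plane method there, paying the approximation error. Take $n=2T$. The tents divided by $4$ belong to $\F$, are orthogonal in $L_2[0,1]$, and have norm of order $T^{-3/2}$. Every subspace of dimension at most $T$ is therefore at distance $\Omega(T^{-3/2})$ from one of them, in $L_2$ and hence in the supremum norm.

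\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Method & Remainder$/H$ & Calls for remainder $\varepsilon H$\\
\midrule
No-regret rewards \cite{ren} & $T^{-1/2}$ & $\varepsilon^{-2}$\\
Max-regret \cite{bullins}; Theorem~\ref{thm:signed} & $T^{-1}$ & $\varepsilon^{-1}$\\
Cutting planes on an approximating subspace & $T^{-3/2}$ at best & $\varepsilon^{-2/3}$ at best\\
\CuPE{} (Theorem~\ref{thm:main}) & $T^{-2}$ & $\varepsilon^{-1/2}$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $T^{-2}$ & $\varepsilon^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Orders of the guarantees for ReLU rewards of a scalar feature.}
\end{table}

More generally, the unit ball of the Sobolev space $W^{s,1}([0,1]^d)$ with $s>d$ has $h_\infty(\alpha)=O(\alpha^{-d/s})$ \cite{birman}. Its closure, scaled to take values in $[-1,1]$, therefore has remainder $O(HT^{-s/d})$.

\section{Conclusion}

The $T^{-1/2}$ term in the reduction from inverse RL to expert-competitive RL comes from the no-regret reward player and the uniform average. With smoothed cutting planes and weights chosen in hindsight, a class of fat-shattering dimension $\Theta(\varepsilon^{-q})$, $q<1$, needs $\Theta(\varepsilon^{-q})$ calls. Our results count oracle calls. We do not prove a running-time bound for finding the covariance in Lemma~\ref{lem:smooth}, although it depends only on the reward class and the target accuracy and requires no interaction. An efficient construction would be the natural next step toward practical use.

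\appendix
\section{Proofs}

\subsection{Auxiliary Lemmas}

Write $W=W_I$. For a set in a subspace, $W$ is computed within that subspace. Let $B$ be the Euclidean unit ball, and let $N(L,L')$ be the number of translates of $L'$ needed to cover $L$. We use four published results.

\begin{itemize}
\item \emph{Regular ellipsoids} \cite[Chapter 7]{pisier}. For each $p\in(0,2)$ there is a constant $\kappa_p$ such that every symmetric convex body $L\subset\R^k$ has a centered ellipsoid $\mathcal E$ with
$\max\{N(L,t\mathcal E),N(\mathcal E,tL)\}\le\exp(\kappa_pk\,t^{-p})$ for all $t\ge1$.
\item \emph{The McMullen--Vitale inequality} \cite{mcmullen,vitale}. For a nonempty compact convex set $L$ and a standard Gaussian vector $\gamma$, we have $\log W(L)\le\E\sup_{v\in L}\langle\gamma,v\rangle$.
\item \emph{Dudley's bound} (see \cite{vw}). We have $\E\sup_{v\in L}\langle\gamma,v\rangle\le C\int_0^{\operatorname{diam}L}\sqrt{\log N(L,uB)}\,du$ for a universal constant $C$.
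\item \emph{Stam's inequality} \cite{stam}. A random vector in $\R^j$ with finite variance and finite Fisher information $\mathcal I$ has differential entropy at least $\frac j2\log(2\pi e\,j/\mathcal I)$.
\end{itemize}

For a convex body $K\subset\R^D$, let $Y$ have density proportional to $e^{-\psi_{I,K}}$, and let $\Pi_K$ be the nearest-point map onto $K$. Define
\begin{equation}\label{eq:G}
Z=Y-\Pi_K(Y)=\nabla\psi_{I,K}(Y),\qquad G=I-\E ZZ^\top .
\end{equation}
Clearly $G\preceq I$. The first lemma identifies $G$ as a gradient and bounds its partial traces.

\begin{lemma}\label{lem:G}
\leavevmode
\begin{enumerate}
\item[(i)] For every symmetric matrix $\Delta$, $\frac{d}{dt}\big|_{t=0}\log W_{I+t\Delta}(K)=-\frac12\tr(G\Delta)$.
\item[(ii)] For every nonzero orthogonal projection $Q$, $\tr(QG)\le\log W(QK)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The minimizer defining $\psi_{I,K}(y)$ is unique. By Danskin's theorem, the derivative of $\psi_{I+t\Delta,K}(y)$ at $t=0$ is $-\frac12z^\top\Delta z$, where $z=y-\Pi_K(y)$. For small $t$, the difference quotients of the integrand are bounded by a polynomial times a Gaussian, so we may differentiate under the integral. The integral contributes $\frac12\E Z^\top\Delta Z$ to the logarithmic derivative, and the determinant contributes $-\frac12\tr\Delta$.

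(ii) Let $j$ be the rank of $Q$ and put $\chi=\tr(QG)$, so that $\E|QZ|^2=j-\chi$. Differentiating the marginal density shows that the score of $QY$ is $-\E[QZ\mid QY]$. Hence its Fisher information satisfies $\mathcal I\le j-\chi$. Stam's inequality and $\log(j/\mathcal I)\ge1-\mathcal I/j$ give
\[
\Ent(QY)\ge\tfrac j2\log(2\pi e)+\tfrac\chi2 ,
\]
where $\Ent$ denotes differential entropy. For an upper bound, apply the Gibbs inequality $\Ent(QY)\le\E V(QY)+\log\int e^{-V}$ with $V=\frac12\dist(\cdot,QK)^2$. Since $Q\Pi_K(Y)\in QK$, we have $V(QY)\le\frac12|QZ|^2$. Therefore
\[
\Ent(QY)\le\tfrac{j-\chi}2+\tfrac j2\log(2\pi)+\log W(QK).
\]
Comparing the two displays gives $\chi\le\log W(QK)$.
\end{proof}

The second lemma turns a packing bound at a single scale into a bound on the potential of a large projection.

\begin{lemma}\label{lem:proj}
Let $p\in(0,2)$, $\beta=2p/(2+p)$ and $a>0$. Let $L\subset\R^k$ be a symmetric convex body in which every set with pairwise distances greater than $a$ has at most $e^k$ points. Then some orthogonal projection $Q$ of rank at least $k/2$ satisfies
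\[
\log W(QL)\le C_p\,k\,(a/\sqrt k)^\beta .
\]
\end{lemma}
\begin{proof}
Constants $C$ in this proof depend only on $p$. Let $\mathcal E$ be a regular ellipsoid for $L$. A maximal separated set gives $N(L,aB)\le e^k$, so
\[
N(\mathcal E,aB)\le N(\mathcal E,L)\,N(L,aB)\le e^{(\kappa_p+1)k}.
\]
Order the semi-axes of $\mathcal E$ decreasingly, put $j=\lceil k/2\rceil$, and let $b$ be the $j$th semi-axis. The projection of $\mathcal E$ onto its first $j$ axes contains a ball of radius $b$. Comparing volumes gives $(b/a)^j\le e^{(\kappa_p+1)k}$, so $b\le b':=e^{2(\kappa_p+1)}a$.

Let $Q$ project onto axes $j,\dots,k$. Its rank is at least $k/2$, and $Q\mathcal E\subseteq b'B$. For $s\ge b'$, regularity gives $\log N(QL,sB)\le\kappa_pk(b'/s)^p$. For $s<b'$, covering each ball of radius $b'$ by smaller balls gives $\log N(QL,sB)\le\kappa_pk+k\log(3b'/s)$. In both cases,
\[
\log N(QL,sB)\le Ck\,(a/s)^p\qquad(s>0).
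\]
Cover $QL$ by at most $\exp(Ck(a/s)^p)$ balls of radius $s$ that meet it, and intersect each ball with $QL$. By the McMullen--Vitale inequality and Dudley's bound, each piece $L'$ satisfies
\[
\log W(L')\le C\int_0^{2s}\sqrt{k(a/u)^p}\,du\le C\sqrt k\,a^{p/2}s^{1-p/2},
\]
where we used $p<2$. Subadditivity now gives
\[
\log W(QL)\le Ck(a/s)^p+C\sqrt k\,a^{p/2}s^{1-p/2}.
\]
For $s=a(\sqrt k/a)^{2/(2+p)}$, both terms equal $Ck(a/\sqrt k)^\beta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Fix $p$ with $2q/(2-q)<p<2$, which is possible because $q<1$. Set
\[
\beta=\frac{2p}{2+p},\qquad \tau=\frac{2\beta}{2+\beta}=\frac p{1+p},\qquad s=\tau\Bigl(\frac1q+\frac12\Bigr).
\]
The lower bound on $p$ is equivalent to $s>1$. Constants $C$ below depend only on $q$. Let $\Phi$ be the closure of $\phi(\X)$, a compact set spanning $\R^D$, and define
\[
w(\sigma)=\inf\{\log W_\Sigma(K_0):\Sigma\text{ is $\sigma$-admissible}\}.
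\]

\paragraph{Step 1: the infimum is attained and is continuous.}
Let $\mathcal S$ be the set of $1$-admissible matrices. It is nonempty because $\Phi$ is bounded, and bounded because $\Phi$ spans. By scaling, $w(\sigma)=\inf_{\Sigma\in\mathcal S}\log W_\Sigma(K_0/\sigma)$. We also have
\[
W_\Sigma(K_0/\sigma)\ge\vol(K_0/\sigma)\big/\sqrt{\det(2\pi\Sigma)} .
\]
So, for $\sigma$ in a compact subinterval of $(0,\infty)$, the infimum can be restricted to a fixed compact set $\{\Sigma\in\mathcal S:\det\Sigma\ge c\}$ with $c>0$. The objective is jointly continuous there. Hence the infimum is attained and $w$ is continuous. For a fixed $\Sigma$, $W_\Sigma(K_0/\sigma)\to1$ as $\sigma\to\infty$, so $w(\sigma)\to0$.

\paragraph{Step 2: optimality produces a distribution on $\X$.}
Fix $\sigma$, and change coordinates so that a minimizer is $\Sigma=I$. Let $G$ be the matrix \eqref{eq:G} for $K=K_0$, and put $m=\tr G$. Our goal in Steps 2 and 3 is to prove
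\begin{equation}\label{eq:m}
m\le C(A/\sigma)^q .
\end{equation}
We may assume $m>0$.

Let $\Gamma$ be any symmetric matrix with $v^\top\Gamma v\le\sigma^2$ for all $v\in\Phi$. For small $t>0$, the matrix $(1-t)I+t\Gamma$ is $\sigma$-admissible. Minimality and Lemma~\ref{lem:G}(i) therefore give $\tr(G\Gamma)\le m$.

It follows that $\sigma^2G/m$ lies in the compact convex set $\mathcal C=\conv(\{0\}\cup\{vv^\top:v\in\Phi\})$. Indeed, if it did not, strict separation and $0\in\mathcal C$ would give a symmetric $\Gamma$, after scaling, with $v^\top\Gamma v\le\sigma^2$ on $\Phi$ and $\tr(G\Gamma)>m$. Thus
\[
G=\frac m{\sigma^2}\sum_i\rho_i\,v_iv_i^\top
\]
for finitely many $v_i\in\Phi$ and weights $\rho_i\ge0$ with $0<\sum_i\rho_i\le1$. In particular, $0\preceq G\preceq I$.

We record the consequence that we need:
\begin{equation}\label{eq:pack}
\begin{gathered}
\text{if a finite set $P_0\subset K_0$ has }(f-f')^\top G(f-f')>m\alpha^2/\sigma^2\text{ for all distinct }f,f'\in P_0,\\
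\text{then }\log|P_0|\le(A/\alpha)^q .
\end{gathered}
\end{equation}
To see this, note that the hypothesis says $\sum_i\rho_i\langle f-f',v_i\rangle^2>\alpha^2$. These finitely many strict inequalities survive when each $v_i$ is replaced by a nearby $\phi(x_i)$ and the weights are scaled up to sum to one. The definition of $h_2$ then applies.

\paragraph{Step 3: the eigenvalues of $G$ decay.}
Let $1\ge\mu_1\ge\dots\ge\mu_D\ge0$ be the eigenvalues of $G$. Fix $k$ with $\mu_k>0$. Let $P$ project onto the span of the first $k$ eigenvectors, and put
\[
L=PK_0,\qquad\alpha_k=Ak^{-1/q},\qquad a=\frac{\alpha_k}\sigma\sqrt{\frac m{\mu_k}} .
\]
We have $f^\top Gf\ge\mu_k|Pf|^2$ for every $f$. So any points of $L$ at pairwise distances greater than $a$ lift to points of $K_0$ that satisfy the hypothesis of \eqref{eq:pack} with $\alpha=\alpha_k$. There are at most $e^k$ of them.

Apply Lemma~\ref{lem:proj} to $L$ inside the range of $P$. The resulting projection $Q$ has rank at least $k/2$ and satisfies $QK_0=QL$. By Lemma~\ref{lem:G}(ii),
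\[
\frac{k\mu_k}2\le\tr(QG)\le\log W(QL)\le Ck\left(\frac{\alpha_k}\sigma\sqrt{\frac m{k\mu_k}}\right)^{\beta}.
\]
Write $n_\sigma=(A/\sigma)^q$, so that $\alpha_k/\sigma=(n_\sigma/k)^{1/q}$. Solving for $\mu_k$ gives
\[
\mu_k\le C\left(\frac{\alpha_k}\sigma\sqrt{\frac mk}\right)^{\tau}=C\Bigl(\frac{n_\sigma}m\Bigr)^{\tau/q}\Bigl(\frac mk\Bigr)^{s}.
\]
This bound also holds when $\mu_k=0$.

The eigenvalues sum to $m$, and those with index $k\le m/2$ contribute at most $m/2$. Since $s>1$, we have $\sum_{k>m/2}(m/k)^s\le Cm$. For $m\ge1$ this follows by comparison with an integral, and for $m<1$ from $m^s\le m$. Hence
\[
\frac m2\le\sum_{k>m/2}\mu_k\le Cm\Bigl(\frac{n_\sigma}m\Bigr)^{\tau/q},
\]
which proves \eqref{eq:m}.

\paragraph{Step 4: integration over scales.}
In the coordinates of Step 2, the matrix $e^{-2t}I$ is $(e^{-t}\sigma)$-admissible. By Lemma~\ref{lem:G}(i), the derivative of $\log W_{e^{-2t}I}(K_0)$ at $t=0$ is $m$. Therefore
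\[
\limsup_{t\downarrow0}\frac{w(e^{-t}\sigma)-w(\sigma)}t\le m\le C(A/\sigma)^q
\]
for every $\sigma>0$. The continuous function $t\mapsto w(e^{-t})-(C/q)(Ae^t)^q$ thus has a nonpositive upper right derivative everywhere, so it is nonincreasing. By Step 1 it tends to $0$ as $t\to-\infty$. We conclude that $w(\sigma)\le(C/q)(A/\sigma)^q$. \qed

\subsection{Proof of Corollary~\ref{cor:hype}}\label{app:hype}

For a trajectory $\xi$, let $\bar f(\xi)=\frac1H\sum_hf(s_h,a_h)$. By Jensen's inequality, the empirical $L_2$ distance between $\bar f$ and $\bar f'$ is at most the $L_2$ distance between $f$ and $f'$ under the empirical distribution of visited pairs. Symmetrization and Dudley's bound for empirical processes \cite{vw} therefore bound the expected uniform error of one empirical mean over $N$ trajectories by
\[
\frac{C}{\sqrt N}\int_0^2(A/\alpha)^{q/2}\,d\alpha=O\bigl(\sqrt{A^q/N}\bigr).
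\]
Apply the bounded-differences inequality to the expert sample and, conditionally on the past, to each batch of rollouts. A union bound shows that, with probability at least $1-e^{-z}$, all estimates $\hat g_t$ satisfy
\[
\sup_{f\in\F}|\hat g_t(f)-g_t(f)|\le H\zeta,\qquad\zeta=O\Bigl(\sqrt{(A^q+z+\log(T+1))/N}\Bigr).
\]
Each $\hat g_t/H$ is still a difference of expectations under two distributions on $\X$, which is all that the proof of Theorem~\ref{thm:main}(a) uses. So for every $f\in\F$,
\[
\sum_t\lambda_t\hat g_t(f)\le\sum_t\lambda_t\hat g_t(f_t)+C_qHAT^{-1/q}.
\]
Replacing $\hat g_t$ by $g_t$ on both sides costs at most $2H\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:signed}}\label{app:signed}

Put $\alpha_j=2^{-j}$ and $\eta=\alpha_m/2$. For $1\le j\le m$, partition $K_0$ into at most $e^{h_\infty(\alpha_j)}$ cells of supremum-norm diameter at most $2\alpha_j$. For a finitely supported distribution $\nu$, let $\nu_j$ be the induced distribution on the cells of partition $j$. For nonempty convex $K\subseteq K_0$, define
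\[
\Psi(K)=\max_{\nu\text{ on }K}\;\sum_{j=1}^m\alpha_j\Ent(\nu_j),
\]
where $\Ent$ is now Shannon entropy. The maximum exists, since one point from each nonempty intersection of $K$ with $m$ cells, one per partition, suffices. Let $c(K)$ be the mean of a maximizer. We have $0\le\Psi\le S:=\sum_{j=1}^m\alpha_jh_\infty(\alpha_j)$. Use the constant level
\[
\ell=\Reg_\pi(T)/T+H(5\alpha_m+4S/T).
\]

Suppose $K_t\ne\emptyset$, and let $\nu$ and $\nu'$ be the maximizers for $K_{t-1}$ and $K_t$. The derivative of the objective at $\nu$ in the direction $\nu'-\nu$ is nonpositive. This forces $\nu'_j\ll\nu_j$ and gives
\[
\Psi(K_{t-1})-\Psi(K_t)\ge\sum_j\alpha_j\,\mathrm{KL}(\nu'_j\,\|\,\nu_j)\ge\sum_j\alpha_j\,\nu_j(\text{cells that miss }K_t).
\]
The last step uses $\mathrm{KL}(\nu'_j\,\|\,\nu_j)\ge-\log\nu_j(\operatorname{supp}\nu'_j)\ge1-\nu_j(\operatorname{supp}\nu'_j)$.

Let $U(f)=(\ell-g_t(f))/H$. This function is $2$-Lipschitz and is nonpositive on $K_t$, so $U\le4$ on $K_0$. Moreover, if $U(f)>4\alpha_j$, then the cell of $f$ in partition $j$ misses $K_t$. Splitting the tail integral into dyadic intervals gives
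\[
\frac{\ell-\delta_t}H=\E_\nu U\le4\alpha_m+\sum_{j=1}^m4\alpha_j\,\nu(U>4\alpha_j)\le4\alpha_m+4\bigl(\Psi(K_{t-1})-\Psi(K_t)\bigr).
\]
If no $K_t$ were empty, summing over $t$ would give $T\ell-\Reg_\pi(T)\le H(4T\alpha_m+4S)$. This contradicts the choice of $\ell$. Lemma~\ref{lem:cert} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In each construction, the start state is blank and each action leads to an absorbing state. All actions at an absorbing state have the same label. A policy therefore collects the reward of one label $H-1$ times.

\paragraph{(a)} Use one absorbing state for each of $2T$ shattered points $x_i$. The expert picks among them uniformly. The oracle returns a policy that goes to a single point maximizing $f_t(x_i)$, which is optimal.

The output induces a distribution $\lambda$ on at most $T$ of the points, so $\sum_i|\frac1{2T}-\lambda_i|\ge1$. Let $\xi_i\in\{\pm1\}$ be the sign of $\frac1{2T}-\lambda_i$, with ties broken arbitrarily. Choose $f^+,f^-\in\F$ realizing the patterns $\xi$ and $-\xi$. Then $f=(f^+-f^-)/2$ belongs to $\F$ and satisfies $\xi_if(x_i)\ge\alpha/2$ for every $i$. Hence
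\[
\Gap\ge(H-1)\sum_i\Bigl(\frac1{2T}-\lambda_i\Bigr)f(x_i)\ge(H-1)\frac\alpha2 .
\]

\paragraph{(b)} The labels are pairs $(\xi,i)$ with $\xi=\pm1$ and $1\le i<2^T$. For $0\le b<2^T$, let $\theta_b(\xi,i)$ equal $\xi$ if $i\le b$ and $-\xi$ otherwise. Put $\F=\conv\{\pm\theta_b\}$. Every $f\in\F$ satisfies $f(\xi,i)=\xi f(1,i)$, and $f(1,\cdot)$ is a difference of two monotone functions bounded by $1$. Bounded monotone functions have $L_2(\rho)$ entropy $O(1/\alpha)$, uniformly over $\rho$ \cite[Theorem 2.7.5]{vw}. Hence $h_2(\alpha)\le A_0/\alpha$.

The expert goes to a blank absorbing state. The oracle keeps an interval of candidates $b$, initially all $2^T$ of them. In round $t$, it picks the $i$ that splits this interval into equal halves $\{b<i\}$ and $\{b\ge i\}$. It then picks $\xi$ with $f_t(\xi,i)\ge0$ and returns the policy going to $(\xi,i)$, so $\delta_t\le0$. It keeps the half on which $\theta_b(\xi,i)=-1$. After $T$ rounds a candidate $b$ remains. Under $\theta_b$, every returned policy has value $-(H-1)$, while the expert has value $0$.

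\paragraph{(c)} Write $H'=H-1$ and $\gamma=(R/H'+1/8)/T$. The assumed range of $R$ gives $\gamma\le1/4$. The rewards are $x\mapsto\langle\theta,x\rangle$ with $\theta\in[-1,1]^2$. The expert goes to a blank absorbing state. The other three absorbing states have labels $(-\gamma,0)$ and $(1/4,\mp1/2)$, and the policies going to them have
\[
g^0(\theta)=H'\gamma\,\theta_1,\qquad g^\pm(\theta)=H'\bigl(-\theta_1/4\pm\theta_2/2\bigr).
\]
The oracle returns the first policy in every round, with one exception. At the first query with $\theta_1\ge1/2$, it returns the policy $g^\xi$ for a sign $\xi$ with $\xi\theta_2\le0$.

If the exception occurs, its shortfall is at most $-H'/8$, so $\sum_t\delta_t\le TH'\gamma-H'/8=R$. If it does not, every query has $\theta_1<1/2$, so $\sum_t\delta_t\le TH'\gamma/2=R/2+H'/16\le R$; in this case put $\xi=1$. For the reward $\theta=(1,\xi)$, we have $g^0(\theta)=H'\gamma$ and $g^\xi(\theta)=H'/4\ge H'\gamma$. Every mixture of the returned policies therefore has $\Gap\ge H'\gamma=R/T+H'/(8T)$. \qed

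\end{document}
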